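# Exactly Optimal Task Allocation with Sub-teams of Constant Expected Size in Noisy Limited-Range Markets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Market-based methods reach an optimal assignment by letting cliques of conflicting robots negotiate. In the worst case a clique is the whole team. This paper proves that independent noise in the utilities keeps cliques small. Suppose that the robot–task graph has bounded degree, that robots may stay idle, and that the utilities are independent with regular densities. Examples are arbitrary bounded utilities plus Gaussian noise of any fixed variance, and utilities uniform on $[0,Max]$. Then the clique formed by an entering robot has an exponential tail, uniformly over all graphs and team sizes. The exact optimum can therefore be maintained in constant expected time per change, for changes chosen independently of the utilities. We also give a decentralized algorithm with which a robot finds its own task in the exact global optimum, without preprocessing, by consulting a constant expected number of others. With high probability none of the $n$ robots consults more than $O(\log n)$, which is optimal for outward exploration. The clique bound also holds for full utility matrices whose independent entries have densities bounded above and below on $[0,1]$, provided a fixed fraction of the tasks is in surplus.**

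## I. Introduction

Markets appeal to the designers of multi-robot systems because a dispute over a task can be settled by the robots that care about it. Liu and Shell [12] built an optimal assignment algorithm on this principle. A merchant raises the prices of contested tasks, and a robot joins the current *clique* only when its own task becomes contested. Their experiments suggested that cliques are typically small. They gave no bound on clique size, and they pointed to the difficulty of reaching a global optimum from local information.

For arbitrary utilities this difficulty cannot be overcome. Place tasks $0,\dots,n$ on a line, and let robot $i$ value tasks $i-1$ and $i$ almost equally, with a slight preference for $i-1$. A newcomer that can perform only task $0$ then moves the entire team. This example relies on finely balanced utilities, whereas real utilities are noisy estimates. The question is how many robots must take part once noise is present.

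We show that the expected number does not grow with the team. Our main setting is an arbitrary robot–task graph of bounded degree, in which idling is allowed and the utilities are independent and regular (Definition 3.1). There are two results in this setting.

- When a robot enters, its clique has more than $t$ members with probability at most $Ce^{-ct}$. The exact optimum can thus be built in linear expected time and updated in constant expected time, for any sequence of changes fixed in advance (Theorem 5.1).
- Starting with no prices at all, a robot can determine its task in the exact global optimum by exploring a region whose size also has an exponential tail. The algorithm has error probability zero (Theorem 6.1).

The clique bound also holds for full random utility matrices, the kind used in the experiments of [12], if tasks outnumber robots by a fixed factor.

The proof exploits the shape of the equilibrium. At the least market-clearing prices, the robots' indifferences form a forest, and each tree has one *anchor* at which a price or profit is zero. We cut a large tree into pieces and give each piece a new anchor, at a bounded cost in probability per cut. The anchors record where the next cuts were made, so the operation can be undone with little extra information. A large tree can be cut in very many ways, and must therefore be improbable.

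## II. Related Work

### A. Optimal Assignment Algorithms and Prices

The stage of [12] is a form of the Hungarian method [10]. It is related to the ascending auction of Demange, Gale and Sotomayor [4], which finds the least equilibrium prices of the assignment game [15]. Bertsekas [2] also studies price increases by coalitions of bidders. Hsu *et al.* [7] showed that indifferences at the least prices form a forest for generic utilities. Lemma 3.1 is a version of that fact.

Karp [8] gave an algorithm with expected time $O(mn\log n)$ for random matrices. Brunsch *et al.* [3] proved polynomial tail bounds for belief propagation under smoothed analysis [16]. These results measure the computation as a whole. They do not bound the size of a negotiation independently of the market.

### B. Locality of Optimal Matchings

Local computation algorithms [14] report one part of a solution after probing a small part of the input. In bounded-degree graphs, constantly many probes suffice on average for *approximately* maximum matchings [13]. The line example rules this out for exact optima in the worst case.

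For random weights, locality has been studied as decay of correlations with *distance*. Gamarnik, Nowicki and Swirszcz [6] treated sparse random graphs with exponential weights. Wästlund [17] treated the mean-field model, using a penalty for unmatched vertices and a tree of nearly optimal moves. Krishnan and Ray [9] obtained decay without a rate on lattices by modifying weights locally. For exponential weights, Lam and Sen [11] proved exponential decay on locally tree-like graphs of bounded degree, and polynomial decay on graphs of maximum degree three. These works are not restricted to bipartite graphs, as ours is.

We bound the *number* of vertices involved, and hence also their distance. Even exponential decay with distance would not give this, because a ball may grow faster than correlations decay.

Two ideas in the proof have earlier sources. Conditioning on an optimal basis makes the remaining coefficients independent, as in Dyer, Frieze and McDiarmid [5]. Bounding a cluster through the tree that joins marked points follows Aizenman and Newman [1]. Their argument is for independent percolation, and re-anchoring takes the place of that independence here.

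## III. Preliminaries

Let $G$ be a bipartite graph with $n$ robots $R$, $m$ tasks $T$, vertex set $V=R\cup T$ and edge set $E$. Each edge $e$ has a real utility $u_e$. An optimal assignment is a matching of greatest total utility. Unmatched robots are *idle* and unmatched tasks are *unsold*. The dual program is

$$\text{minimize }\sum_{v\in V}y_v\quad\text{subject to}\quad y_i+y_j\ge u_{ij}\ \ \forall (i,j)\in E,\qquad y\ge0. \tag{1}$$

We call $y_i$ the *profit* of robot $i$ and $y_j$ the *price* of task $j$. For $e=(i,j)$ write $z_e=y_i+y_j$. The *slack* of $e$ is $z_e-u_e$, and $e$ is *tight* if its slack is zero.

An *equilibrium* is a feasible $y$ together with a matching of tight edges that covers every $v$ with $y_v>0$. By duality, the equilibria are exactly the pairs consisting of an optimal solution of (1) and an optimal assignment [15].

Utilities are *generic* if no nonempty signed sum of distinct utilities vanishes. Throughout, the $u_e$ are independent, with densities $f_e$ and distribution functions $F_e$. They are therefore almost surely generic, even after a fixed constant is subtracted from each. Running times count exact arithmetic operations and comparisons.

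***Definition 3.1:*** For $\kappa\ge1$, a density $f$ is *$\kappa$-regular* if

$$f(z)\ge1/\kappa\qquad(0<z\le1/\kappa), \tag{2}$$

$$f(z+t)\le\kappa e^{-t/\kappa}\min\{1,f(z)\}\qquad(z>0,\ t\ge0). \tag{3}$$

A *limited-range market* has maximum degree at most $\Delta$ and $\kappa$-regular densities, which may differ from edge to edge.

Condition (3) implies $f(z)\le\kappa e^{-z/\kappa}$ for $z>0$. Exponential densities and uniform densities on $[0,Max]$ are regular. So is a Gaussian with mean in $[-W,W]$ and variance $\sigma^2$, since $f(z+t)/f(z)\le e^{(2Wt-t^2)/2\sigma^2}$ for $z>0$. In that case $\kappa$ depends only on $W$ and $\sigma$, so an adversary may choose the graph and all the means.

***Definition 3.2:*** A *surplus market* has a complete bipartite graph with $n\le(1-\varepsilon)m$, where $\varepsilon>0$. Its densities lie between $1/\kappa$ and $\kappa$ on $[0,1]$ and vanish elsewhere.

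All constants, including those in $O(\cdot)$, depend only on $(\Delta,\kappa)$ or on $(\varepsilon,\kappa)$. The values of $C$ and $c>0$ may change from line to line.

***Definition 3.3:*** A *pattern* $\tau=(H,A)$ is a forest $H\subseteq E$ on $V$ together with a set $A$ of *anchors*, one in each tree. Tasks outside $A$ must have degree two in $H$, and tasks in $A$ must have degree at most one. The *head* of a tree containing a robot is its anchor, if that is a robot, and otherwise the anchor's neighbor.

The utilities *have pattern* $\tau$ if there is a feasible $y$ whose zero set is $A$ and whose set of tight edges is $H$.

***Definition 3.4:*** In an equilibrium, a *rival* of task $j$ is a robot joined to $j$ by a tight unmatched edge. A *grounding walk* steps from tasks to rivals and from robots to their assigned tasks, and ends at an idle robot or a task of price zero. The equilibrium is *grounded* if such a walk starts at every task.

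***Lemma 3.1:*** Generic utilities have exactly one pattern and exactly one grounded equilibrium, and these share the same $y$. Among optimal solutions of (1), this $y$ has the least prices and the greatest profits. If the trees are rooted at their anchors, the optimal assignment matches each non-anchor robot to its parent.

*Proof:* Take an equilibrium of least total price, and consider the tasks from which no grounding walk starts. They have positive prices, and all their rivals are matched to tasks in the same set. If this set were nonempty, we could lower its prices slightly and raise its holders' profits equally, keeping an equilibrium. Hence a grounded equilibrium exists.

Now take any grounded equilibrium. The alternating sum of utilities vanishes on a tight cycle, and on a tight path between two zeros of $y$. By genericity, the tight edges form a forest with at most one zero per tree. A tree containing a task has a zero by groundedness, and any other tree is a single idle robot. Root each tree at its zero.

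A shortest grounding walk from a task of positive price is its path to the root, so the parent of that task is a rival. Every non-root robot is matched. It cannot be matched to a child, so it is matched to its parent. Thus each task has at most one child, and a task of positive price has exactly one. We have obtained a pattern.

Finally, let $y$ realize any pattern. Matching robots to their parents gives an equilibrium, and this optimal assignment is unique by genericity. Let $y^*$ be any optimal solution of (1). We show $y_j^*\ge y_j$ for tasks and $y_i^*\le y_i$ for robots by descending each tree.

At an anchor task the claim is trivial. An anchor robot is idle, so $y^*_i=0$. The claim passes from a robot to a child by feasibility of $y^*$. It passes from a task to its child because their matched edge is tight for $y^*$. These inequalities determine $y$, and hence the pattern. ∎

***Lemma 3.2:*** The joint density of the pattern $\tau$ and the values $(y_v)_{v\notin A}$ is

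$$w_\tau(y)=\prod_{e\in H}f_e(z_e)\prod_{e\notin H}F_e(z_e), \tag{4}$$

where $y_v=0$ on $A$ and $y_v>0$ elsewhere. In particular, the numbers $P(\tau)=\int w_\tau\,dy$ sum to one.

*Proof:* Pair each non-anchor with the edge to its parent. The map $(y_v)_{v\notin A}\mapsto(z_e)_{e\in H}$ is then triangular with unit diagonal. The utilities on $H$ determine $y$ through this map, and every other utility must independently fall below $z_e$. ∎

## IV. The Strategic Pricing Stage

We use the stage of [12] with two adaptations. Robots enter one at a time, and a robot whose profit reaches zero may become idle. In Algorithm IV.1, $\check R$ is the clique and $\check T$ is the set of contested tasks.

**Algorithm IV.1** ENTER($r$)

```
 1: y_r := max{0, max_j (u_rj − y_j)},  Ř := {r},  Ť := ∅
 2: repeat
 3:    if some i in Ř has y_i = 0 then sink := i
 4:    else if some edge (i,j) with i in Ř, j not in Ť is tight then
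 5:       record (i,j)
 6:       if j is unsold then sink := j
 7:       else add j to Ť and its holder to Ř, and record their edge
 8:    else raise prices in Ť and lower profits in Ř by the
            largest common amount that keeps y feasible
 9: until a sink is found
10: exchange matched and unmatched edges on the recorded
    path from r to the sink
```

***Lemma 4.1:*** Started from the grounded equilibrium without $r$, ENTER($r$) produces the grounded equilibrium with $r$. The clique, and every vertex whose value or partner changes, lie in the tree of $r$ in the new pattern.

*Proof:* The recorded edges remain tight. They form a tree $Q$ on $\check R\cup\check T\cup\{sink\}$ in which each task of $\check T$ has degree two. Root $Q$ at the sink. After Line 10, every robot of $Q$ other than the sink is matched to its parent. The result is therefore an equilibrium, and a grounding walk leads from each vertex of $Q$ to the sink.

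A task outside $Q$ keeps its price and its holder. No profit rises and feasibility is preserved, so its tight edges stay tight. Its old grounding walk thus remains valid until that walk ends or meets $Q$. Hence the new equilibrium is grounded. All changes occur in $Q$, which is tight and connected. ∎

## V. The Size of the Cliques

### A. Statement and Consequences

***Theorem 5.1:*** Consider a limited-range market or a surplus market, and let $d$ be its maximum degree.

1. For each fixed robot $r$, the tree of $r$ contains more than $t$ robots with probability at most $Ce^{-ct}$. The same holds for the clique of ENTER($r$).
2. Entering the robots in any fixed order gives the optimal assignment with $O(n)$ expected price escalations, in expected time linear in the size of the input.
3. Fix a sequence of robot arrivals and departures, independently of the utilities, along which the market keeps the stated form. The optimal assignment and least prices can be maintained with $O(1)$ robots affected and $O(d)$ time per change, both in expectation.

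In a limited-range market the update time is constant. There, a task can also be added or removed, or a utility redrawn independently, by withdrawing and re-entering at most $\Delta$ robots.

Part 1 follows from Propositions 5.1 and 5.2 below, by Markov's inequality and Lemma 4.1. We first derive the other parts from it.

*Proof of Parts 2 and 3:* A stage with $N$ robots makes at most $N$ escalations and takes time $O(dN^2)$. By Part 1, all moments of $N$ are bounded. This proves Part 2 and handles arrivals.

For a departure, let $K$ be the current tree of $r$, which has no more tasks than robots. Lemma 4.1 shows that the equilibrium without $r$ agrees with the current one outside $K$. Inside $K-r$, its assignment is therefore the optimal one of the induced subgraph. Its values form the least-price solution of (1) with the variables outside $K$ frozen. The frozen variables only impose lower bounds on the others, and subtracting those bounds leaves an assignment market on $K-r$. The total time is $O(d|K|+|K|^3)$. ∎

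### B. Analysis: Limited-Range Markets

Section VI needs a stronger estimate than Part 1. It allows several starting robots, edges that are almost tight, and a *fee* $\theta\ge0$ subtracted from every utility.

***Definition 5.1:*** Given $\delta>0$, an edge $e$ is *near-tight at fee* $\theta$ if $u_e>0$ and its slack is at most $\delta$ in the grounded equilibrium for the utilities $u-\theta$. For $S\subseteq R$, let $D_\theta(S)$ be the set of robots connected to $S$ by near-tight edges, including $S$ itself.

Almost surely every tight edge is near-tight.

***Proposition 5.1:*** There is $\delta=\delta(\Delta,\kappa)\in(0,1)$ such that, in every limited-range market and for all fixed $\theta\ge0$ and $S\subseteq R$,

$$\mathbb E\,(1+\delta)^{|D_\theta(S)|}\le\delta^{-|S|}. \tag{5}$$

*Proof:* Assume $S\ne\emptyset$. In this proof, $f_e$, $F_e$ and patterns refer to $u-\theta$. Condition (3) and the bound $f_e(z)\le\kappa e^{-z/\kappa}$ survive the shift. Put $a=1/(5\kappa)$. For $E'\subseteq E$, let $I(\tau,E')$ be the integral of (4) after deleting the factors $F_e$ with $e\in E'$.

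**Step 1: Witnesses.** A *witness* is a triple $(\tau,J,X)$, where $\tau=(H,A)$ is a pattern, $J\subseteq E\setminus H$ and $X\subseteq R$. We require that $H\cup J$ is a forest, and that $J$ and $X$ lie in those of its trees that meet $S$. Call these trees *active*.

Given the utilities, choose near-tight edges $J$ that extend $H$ to spanning trees of the near-tight components meeting $S$. Every $X\subseteq D_\theta(S)$ then gives a witness, and $(1+\delta)^{|D_\theta(S)|}=\sum_X\delta^{|X|}$. Requiring an edge $e\notin H$ to be near-tight replaces its factor $F_e$ in (4) by at most $\kappa\delta$. Hence

$$\mathbb E\,(1+\delta)^{|D_\theta(S)|}\le\sum_{(\tau,J,X)}\delta^{|X|+|J|}\,\kappa^{|J|}\,I(\tau,J). \tag{6}$$

We now map each witness to a pattern $\tau''$, making all arbitrary choices by a fixed rule.

**Step 2: Cutting.** Root each active tree at a robot of $S$. Let $Y_0$ consist of:

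- the robots of $S$ and $X$;
- the robot ends of the edges of $J$, and the $H$-neighbors of their task ends;
- the heads of the trees of $H$ that lie inside active trees.

There are at most $|S|+|J|$ such heads, so $|Y_0|\le2|S|+|X|+4|J|$.

Let $B$ be the union of the $H$-paths between members of $Y_0$. Obtain $Y$ from $Y_0$ by adding the vertices of degree at least three in $B$, all of which are robots. Since the leaves of $B$ lie in $Y_0$,

$$k:=|Y|\le2|Y_0|\le4|S|+8(|X|+|J|). \tag{7}$$

The set $Y$ divides $B$ into fewer than $k$ paths, called *segments*. In each segment, *cut* the task adjacent to the end that is closer to the root. This means deleting its two $H$-edges and making it an anchor.

Apart from the cut tasks, each tree of $H$ that meets $Y$ falls into *pieces* containing exactly one member of $Y$ each. The piece containing the head keeps the old anchor. In every other piece, make the member of $Y$ the anchor. This gives a pattern $\tau'=(H',A')$, in which the anchor of each piece is within distance one of its member of $Y$.

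Let $Z$ consist of $Y$ and the cut tasks, and let $E_Z$ be the set of edges meeting $Z$. Then $|Z|\le2k$ and $J\subseteq E_Z$.

**Step 3: Repair.** If $\theta\ge a$, put $\tau''=\tau'$. Otherwise an edge joining two anchors may have a tiny or zero factor $F_e(0)$, so we eliminate such edges from $E_Z$ in two passes.

1. While an edge $(i,j)\in E_Z$ joins two anchors and task $j$ is isolated in the forest, add this edge and remove robot $i$ from the anchors.
2. While an edge $(i,j)\in E_Z$ joins two anchors, add it and remove task $j$ from the anchors.

In the second pass the degree of $j$ goes from one to two. Every operation merges two trees and leaves a pattern. Call the result $\tau''=(H'',A'')$. No edge of $E_Z$ joins two of its anchors.

The first pass moves anchors only from robots to adjacent tasks, and the second only from tasks to adjacent robots. So the anchor of any vertex moves by at most two steps in $G$.

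**Step 4: Each $\tau''$ arises from at most $C^k$ witnesses with $|Y|=k$.** Given $\tau''$, a *move* goes from a vertex to one of its neighbors in $G$, or to its anchor in $\tau''$.

Let $x'\in Y\setminus S$, and let $x$ be the last member of $Y$ before $x'$ on the path from the root in $H\cup J$. We claim that at most six moves lead from $x$ to $x'$.

If the path from $x$ to $x'$ uses an edge of $J$, then both path neighbors of its task end lie in $Y_0$. They must be $x$ and $x'$, so two moves suffice. Otherwise the path is a segment, and its cut task is adjacent to $x$. Two moves cross that task and reach the piece of $x'$. One move reaches the anchor in $\tau''$, and at most three more reach $x'$.

Thus $Y$ can be recovered by a search from $S$. Each member found declares which of the at most $(\Delta+2)^6$ vertices within six moves belong to $Y$. This leaves at most $C^k$ possibilities for $Y$.

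The patterns $\tau$ and $\tau''$ differ only within distance two of $Y$. Every edge of $J$ meets $Y$, and $X\subseteq Y$. So $O(k)$ further bits determine the witness.

**Step 5: $I(\tau,J)\le C^kI(\tau',E_Z)$.** First, $I(\tau,J)\le I(\tau,E_Z)$. Given values $y$ for $\tau$, obtain values $y'$ for $\tau'$ by setting the coordinates in $A'\setminus A\subseteq Z$ to zero. The $F$-factors in $I(\tau,E_Z)$ and $I(\tau',E_Z)$ are then identical.

For $e\in H$ meeting $A'\setminus A$, put $t=z_e-z'_e$. If $e\in H'$, then $z'_e>0$, and (3) gives $f_e(z_e)\le\kappa e^{-t/\kappa}f_e(z'_e)$. If $e\notin H'$, then $f_e(z_e)\le\kappa e^{-t/\kappa}$.

Every vertex of $A'\setminus A$ meets an edge of $H$. The first integrand is therefore at most the second multiplied by $C^k\prod_{v\in A'\setminus A}e^{-y_v/\kappa}$. Integrating over these at most $2k$ coordinates proves the claim.

**Step 6: $I(\tau',E_Z)\le C^kP(\tau'')$.** If $\theta\ge a$, each deleted factor is at least $F_e(0)\ge a/\kappa$ by (2), and the claim follows.

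Suppose $\theta<a$. Then $f_e\ge1/\kappa$ on $(0,4a]$, and $F_e\ge a/\kappa$ on $[a,\infty)$. Let $U$ be the set of vertices within distance one of $Z$, and $U'$ the set at distance exactly two. Given values $y$ for $\tau'$, define $y''$ as follows:

- on $A''$ it is zero;
- on $U\setminus A''$ it takes arbitrary values in $[a,2a]$;
- on $U'$ it equals $y/2$;
- elsewhere it equals $y$.

These are admissible values for $\tau''$, because $A''\subseteq A'$ and $A'\setminus A''\subseteq U$. Only the $O(k)$ edges meeting $U\cup U'$ change their factors. They are of three kinds.

*(i) $e\in H'$.* Let $s$ be the sum of $y_v$ over the ends of $e$ in $U$. We claim that

$$f_e(z_e)\le\kappa^2e^{-s/\kappa}f_e(z''_e).$$

If $z''_e\le4a$, this follows from $f_e(z''_e)\ge1/\kappa$ and $z_e\ge s$. If $z''_e>4a$, it follows from (3) once we show $z''_e\le z_e-s$. That inequality is clear if no end is in $U$. Otherwise exactly one end is in $U$, and the other end $v\in U'$ has $y_v/2>2a$. Then $z''_e\le2a+y_v/2\le y_v=z_e-s$.

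*(ii) $e\in E_Z\setminus H'$.* This edge has no factor in $I(\tau',E_Z)$. Both its ends are in $U$, and they are not both in $A''$, so $a\le z''_e\le4a$. Its factor in $w_{\tau''}$, whether $f_e$ or $F_e$, is at least $a/\kappa$.

*(iii) $e\notin E_Z\cup H'$.* Here $e\notin H''$. If $z''_e\ge a$, then $F_e(z_e)\le(\kappa/a)F_e(z''_e)$. Otherwise every end in $U$ is an anchor of both patterns, so $z_e\le2z''_e$ and

$$F_e(z_e)\le F_e(0)+2\kappa z''_e\le2\kappa^2F_e(z''_e).$$

Every vertex of $U\setminus A'$ meets an edge of $H'$. Hence the integrand of $I(\tau',E_Z)$ is at most

$$C^k\,w_{\tau''}(y'')\prod_{v\in U\setminus A'}e^{-y_v/\kappa}.$$

Note that $y''$ does not depend on the coordinates of $y$ in $U$. Integrate over $y$ and average over the values chosen in $[a,2a]$. This costs at most $\kappa/a$ for each vertex of $U$, and a Jacobian factor of at most $2$ for each vertex of $U'$. The claim follows.

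**Step 7: Summation.** We have $|J|\le\Delta k$ and $\sum_{\tau''}P(\tau'')=1$. By Steps 4–6, the sum of $\kappa^{|J|}I(\tau,J)$ over all witnesses with $|Y|=k$ is at most $C_0^k$. Here $C_0\ge1$ depends only on $\Delta$ and $\kappa$, and in particular not on $\delta$.

Take $\delta=(2C_0)^{-8}$. By (7), the right side of (6) is at most

$$\sum_{k\ge1}C_0^k\,(2C_0)^{4|S|-k}=(2C_0)^{4|S|}\le\delta^{-|S|}.\qquad∎$$

### C. Analysis: Surplus Markets

With unbounded degree, naming a cut task costs a factor of $m$. We recover this factor from the freedom to choose new anchors among the unsold tasks.

***Proposition 5.2:*** There are constants $\delta>0$ and $C$ such that, in every surplus market, the number $N$ of robots in the tree of a fixed robot $r$ satisfies $\mathbb E(1+\delta)^N\le C$.

*Proof:* Some task is unsold, so every profit lies in $(0,1)$ and every robot is assigned. Thus all anchors are tasks, and exactly $s=m-n\ge\varepsilon m$ tasks are isolated.

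We first control the profits. Integrating $1/(\kappa^2z)\le f_e(z)/F_e(z)\le\kappa^2/z$ gives

$$z^{\kappa^2}\le F_e(z)\le z^{1/\kappa^2}\qquad(0<z\le1). \tag{8}$$

For a fixed set of $s$ tasks, let $\xi_i=-\ln\max_ju_{ij}$, with the maximum taken over that set. The $\xi_i$ are independent, and (8) gives $\mathbb E\,e^{s\xi_i/2\kappa^2}\le2$. For the actual set of unsold tasks, $\ln(1/y_i)\le\xi_i$.

Put $\lambda=6\kappa^2/\varepsilon$. By Markov's inequality and a union bound over the sets of tasks, the condition

$$\sum_{i\in R}\ln(1/y_i)\le\lambda \tag{9}$$

fails with probability at most $2^{m+n}e^{-3m}\le e^{-m}$. For $\delta\le1$, this event contributes at most $1$ to the expectation. From now on consider only profits satisfying (9). They also satisfy $\sum_i(1-y_i)\le\lambda$.

Integrate the prices out of (4). The resulting density $g_\tau$ of the profits has one factor for each task:

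- an isolated task $j$ contributes $\prod_iF_{ij}(y_i)\ge e^{-\kappa^2\lambda}$;
- as an anchor of degree one, it contributes at least $1/\kappa$ times that product;
- with degree two, it contributes at most $\kappa^2(1-y_i)$, where $i$ is either neighbor.

Expand $(1+\delta)^N$ over subsets $X$ of the robots in the tree of $r$. Construct $Y$ as in Step 2, with $S=\{r\}$ and $J=\emptyset$. Now $k\le2|X|+4$, and the $k-1$ segments form a tree on $Y$ rooted at $r$. Cut the same tasks as before. For each segment, record the cut task $j$ and its neighbor $i$ on the side away from $r$.

There are now $s+k-1$ isolated tasks. Attach a different one as anchor to each member of $Y$ other than the old head. This can be done in at least $s^{k-1}$ ways, each giving a pattern $\tau'$. Averaging over these choices, with the profits held fixed, gives

$$g_\tau\le\Big(\frac{\kappa^3e^{\kappa^2\lambda}}{s}\Big)^{k-1}\sum_{\text{choices}}g_{\tau'}\prod_{\text{recorded }(j,i)}(1-y_i). \tag{10}$$

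Given $\tau'$, the following data determine $\tau$, $X$ and the choice:

- an ordered rooted tree with $k$ nodes;
- the node of the old head, and the set of nodes in $X$;
- the recorded pair $(j,i)$ for each non-root node.

Indeed, the root is $r$, and the robot at any other node is the head of the $\tau'$-tree containing its recorded $i$. We can then remove the added anchor edges, and rejoin each $j$ to $i$ and to the robot at the parent node.

The first two items have at most $16^k$ values. Summing $1-y_i$ over one recorded pair gives at most $m\lambda$. Since $m/s\le1/\varepsilon$ and $\sum_{\tau'}\int g_{\tau'}\le1$, inequality (10) bounds the sum of $\int g_\tau$ over the pairs $(\tau,X)$ with $|Y|=k$ by $C_1^k$, for a constant $C_1\ge1$.

With $\delta=(2C_1)^{-2}$, the expectation is at most

$$1+\sum_{k\ge1}C_1^k\,\delta^{(k-4)/2}=1+(2C_1)^4.\qquad∎$$

## VI. Algorithm Decentralization

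Small cliques do not by themselves let a robot find its task locally, because each stage uses prices left by earlier stages. We replace the $n$ stages with a constant number of phases. A high fee first breaks the market into small components. The fee is then lowered in steps small enough that the components of each phase can work independently.

***Lemma 6.1:*** Let $\theta\ge\delta$, and suppose that the utilities are generic at fees $\theta$ and $\theta-\delta$. Every edge that is tight at fee $\theta-\delta$ is near-tight at fee $\theta$.

*Proof:* Write the grounded profits and prices as $(\pi,p)$ at fee $\theta$, and as $(\pi',p')$ at fee $\theta-\delta$. The two vectors

$$\big(\max(\pi,\pi'-\delta),\ \min(p,p')\big),\qquad\big(\min(\pi+\delta,\pi'),\ \max(p,p')\big)$$

are feasible at fees $\theta$ and $\theta-\delta$, respectively. Their objective values add up to the sum of the two optima, so both are optimal. Since $p$ is least, $p\le p'$.

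Exchanging the roles of robots and tasks gives an optimal solution at fee $\theta-\delta$ with profits $\max(\pi,\pi')$. Since $\pi'$ is greatest, $\pi\le\pi'$.

An edge $(i,j)$ that is tight at the lower fee therefore satisfies $\pi_i+p_j\le u_{ij}-\theta+\delta$. Its utility is positive by genericity. ∎

Consider a limited-range market, and take $\delta$ from Proposition 5.1. Choose a constant integer $L$ so large that $\eta=\kappa^2e^{-L\delta/\kappa}$ satisfies $\Delta^22^\Delta\sqrt\eta\le1/2$. Each utility exceeds $L\delta$ with probability at most $\eta$.

**Algorithm VI.1** FEE_CLOCK

```
1: N_{L+1} := {e : u_e > Lδ}
2: for s := L down to 0 do
3:    each component of (V, N_{s+1}) computes the grounded
      equilibrium of its own edges, with utilities u − sδ
4:    neighbors in G exchange their values y
5:    N_s := {e : u_e > 0 and z_e − (u_e − sδ) ≤ δ}
6: output the assignment computed for s = 0
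```

A *probe* of a vertex reveals its incident edges and their utilities. A single robot can simulate FEE_CLOCK on demand. To find a vertex's value and partner in phase $s$, it explores that vertex's component in $N_{s+1}$ and solves the market there. Whenever the exploration needs a value from phase $s+1$, the robot computes it recursively and stores it.

***Theorem 6.1:*** In a limited-range market, FEE_CLOCK returns the optimal assignment and the least equilibrium prices with probability one. The on-demand simulation for a fixed robot $r$ probes more than $t$ vertices with probability at most $Ce^{-ct}$.

*Proof:* We show by downward induction that phase $s$ computes the global grounded equilibrium at fee $s\delta$. The tight edges of that equilibrium lie in $N_{s+1}$. For $s=L$ this holds because tight edges have positive net utility, and for $s<L$ it holds by Lemma 6.1. The global pattern thus restricts to a pattern of each component's own market. By Lemma 3.1, Line 3 finds exactly this restriction.

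For the probe bound, let $\mathrm{cl}_s(U)$ be the union of the components of $N_s$ that meet $U$. Let $U^+$ denote $U$ together with its neighbors in $G$. Define

$$U_0=\{r\},\qquad U_s=\mathrm{cl}_s(U_{s-1})^+\quad(1\le s\le L+1).$$

These sets are connected in $G$ and contain $r$, and all probes lie in $U_{L+1}$. The phases use the same utilities, so they are dependent. We deal with this by bounding the growth of every connected set at once. At most $\Delta^{2h}$ connected sets of size $h$ contain $r$, since each is traced by a walk around a spanning tree.

Fix such a set $U$ and $1\le s\le L$. Let $S$ be the set of robots in $U^+$. Then $|S|\le\Delta h$, and

$$|\mathrm{cl}_s(U)^+|\le(\Delta+1)^2\big(h+|D_{s\delta}(S)|\big).$$

Choose a constant $b$ with $\Delta^2\delta^{-\Delta}(1+\delta)^{-b}\le1/2$. By (5) and Markov's inequality, for every integer $t\ge0$,

$$\Pr\big(|D_{s\delta}(S)|>bh+t\big)\le(2\Delta^2)^{-h}(1+\delta)^{-t}.$$

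The probability that this happens for some $U$ and some $s$ is at most $L(1+\delta)^{-t}$.

For $s=L+1$, suppose that $\mathrm{cl}_{L+1}(U)$ has size $h'>2|U|+t$. It is then a connected set that contains $r$ and at least $h'/2$ edges of $N_{L+1}$. The probability that such a set exists is at most

$$\sum_{h'>t}\big(\Delta^22^\Delta\sqrt\eta\big)^{h'}\le2^{-t}.$$

Outside these events, $|U_s|\le C(|U_{s-1}|+t)$ for every $s$. Since $L$ is constant, $|U_{L+1}|\le C(1+t)$. ∎

Each robot thus makes $O(1)$ probes in expectation. By a union bound, all robots make $O(\log n)$ probes with probability at least $1-1/n$.

FEE_CLOCK can also run concurrently on the network $G$, with each component flooding its adjacency lists among its members. Every component containing a robot $r$ lies in that robot's set $U_{L+1}$. The run therefore takes $O(\log n)$ rounds with high probability. Each robot sends $O(1)$ messages in expectation, each holding $O(1)$ numbers.

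The logarithm cannot be removed for procedures that explore outward from the robot.

***Proposition 6.1:*** Let $G$ be a path with $n$ robots and independent utilities uniform on $[-1,10]$. There is $c>0$ such that, if every robot sees only the utilities within distance $c\log n$, then the robots output the optimal assignment with probability $o(1)$.

*Proof:* Fix any random bits used by the robots. Take consecutive edges $e_0,\dots,e_{\ell+1}$ with utilities $u_0,\dots,u_{\ell+1}$. Put $x_1=2$, and $x_k=u_k-x_{k-1}$ for $2\le k\le\ell$. Consider the event that

$$u_0<0,\qquad u_{\ell+1}<0,\qquad x_k\in[2,3]\ \ (1<k<\ell),\qquad|x_\ell|\le1/2.$$

It has probability $11^{-(\ell+1)}$ and does not involve $u_1$.

The gain in the optimum from appending $e_k$ to $e_1,\dots,e_{k-1}$ satisfies $\gamma_k=\max(0,u_k-\gamma_{k-1})$, with $\gamma_0=0$. On the event above, $e_\ell$ is used exactly when $u_\ell>\gamma_{\ell-1}$. If also $u_1\in[1,3]$, induction gives

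$$u_\ell-\gamma_{\ell-1}=x_\ell+(-1)^{\ell-1}(u_1-2).$$

The ranges $u_1\in[1,3/2)$ and $u_1\in(5/2,3]$ thus require opposite answers.

If the robot on $e_\ell$ cannot see $e_1$, it errs on an event of probability at least $11^{-(\ell+1)}/22$. This event depends on only $O(\ell)$ consecutive utilities, so the path contains $\Omega(n/\ell)$ independent events of this kind. Taking $\ell=\lfloor\frac12\log_{11}n\rfloor$ completes the proof. ∎

## VII. Discussions and Future Work

The results have several limits.

(1) The constants are independent of the team size, but those produced by the proofs are very large. They grow as the noise shrinks, the degree increases or the surplus vanishes. We make no claim about practical running times. FEE_CLOCK is correct for any $\delta>0$ and any $L$, so these parameters can be tuned without losing optimality.

(2) The order of entry and the sequence of changes must not depend on the realized utilities. The original schedule of [12], which starts with every robot on its favorite task, is not analyzed here.

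(3) Some freedom to leave vertices unmatched is necessary. If everyone on an even cycle must be matched, there are only two assignments, and the better one depends on all the utilities. Square full matrices are also outside Theorem 5.1.

(4) Regularity requires that every utility can be close to zero. Bounded noise around a large mean is not covered. We do not know whether the exponential tail holds for all bounded densities on $[0,1]$.

## VIII. Conclusions

Under the stated noise assumptions, exact optimality is compatible with small sub-teams:

i.) *Small cliques:* In limited-range and surplus markets, the clique of an entering robot has an exponential tail that does not depend on the size of the team.

ii.) *Cheap reallocation:* In limited-range markets, the exact optimum is maintained in constant expected time per change, for changes fixed independently of the utilities.

iii.) *Global optimality from local information:* In limited-range markets, a robot finds its optimal task with a constant expected number of probes. With high probability the worst robot needs $O(\log n)$ probes, and outward exploration cannot do better in general.
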